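# Polyhedral outer-approximation of convex functions: A cut rule that is instance-optimal up to a change of tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks where the tangents to a convex function should be drawn if their number is to be small for every function, and not only in the worst case. We consider Lipschitz convex functions on a convex body in $\mathbb R^n$, given by exact subgradient and separation oracles, and we compute in real arithmetic.

Our main result is a deterministic rule that turns a violated point into a tangent. In whatever order the violated points arrive, the rule draws no more tangents at tolerance $\epsilon$ than the best polyhedral approximation of the same function needs at tolerance $\epsilon/O(n^3\Lambda)$. Here $\Lambda$ is logarithmic in $1/\epsilon$ and in the scale and conditioning of the data. Each tangent takes time polynomial in $n$ and $\Lambda$. No deterministic rule with polynomially many oracle calls per tangent can avoid a polynomial loss in tolerance.

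We also prove an approximate min–max theorem for the smallest number of cuts, and derive instance-wise bounds for convex mixed-integer programs and for the sandwich approximation of convex bodies in any dimension. In contrast, the projective error rule of Tawarmalani and Sahinidis can need arbitrarily many tangents where two suffice.

## 1. Introduction

Many algorithms for mixed-integer nonlinear programs (MINLPs) replace convex functions by finitely many tangents, so that their relaxations become linear. For functions of one variable, the tangents are classically chosen by the sandwich algorithm, whose variants reach error $\epsilon$ with $O(\epsilon^{-1/2})$ tangents [19]. This order is optimal for a parabola, but it says little about easier functions, on which the variants can differ greatly.

Tawarmalani and Sahinidis [20] based their branch-and-reduce algorithm on such outer-approximations. They introduced the *projective error rule* and proved the same worst-case order for it. Their Remark 4 leaves open whether any function makes this rule perform poorly.

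Behind that remark lies a general question. Is there an efficient rule that, for every convex function of any number of variables, competes with the best polyhedral approximation of that function? For a polyhedral function, it suffices to generate facets. An arbitrarily small perturbation can destroy all facets, however, and ordinary tangents may then be exponentially wasteful.

In this paper, we construct a substitute for facets that exists for every Lipschitz convex function and can be found in polynomial time from exact oracles. This answers the question positively, provided that the best approximation is taken at a tolerance finer by a factor polynomial in the dimension and logarithmic in the accuracy.

Section 2 fixes the model and settles the question about the projective error rule. Section 3 presents the new rule and its analysis. In Section 4, we prove the min–max theorem. Section 5 contains applications and a comparison with earlier work. In Section 6, we show that the change of tolerance is necessary for efficient deterministic rules.

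## 2. Cut rules

### 2.1. The model

Let $D\subset\mathbb R^n$ be a compact convex set given by a separation oracle. We assume that $D$ contains a known ball of radius $r$ centered at $o$, and lies in the concentric ball of radius $R$. Throughout, $m=n+1$.

Let $f:D\to\mathbb R$ be convex. A *minorant* is an affine function $\ell$ with $\ell\le f$ on $D$. Its *gap* is $s_\ell=f-\ell$, and it is *$\delta$-tight* at $x$ if $s_\ell(x)\le\delta$. For $x\in D$, an oracle returns a *tangent* $t_x$, that is, a minorant with $t_x(x)=f(x)$. We assume that a number $B$ is known such that

$$f-t_x\le B\quad\text{on } D,\text{ for every } x\in D. \tag{1}$$

If the returned subgradients have norm at most $L$, then $B=4LR$ will do. Conversely, (1) implies that the gradients of any two tangents differ by at most $B/r$. Hence $\sup_x t_x$ is a Lipschitz convex extension of $f$ to $\mathbb R^n$. Running times count oracle calls and real arithmetic operations, including square roots and logarithms.

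Our benchmark is

$$N(\delta)=\min\{k \mid \text{there are minorants } p_1,\dots,p_k \text{ with } \max_i p_i\ge f-\delta \text{ on } D\}.$$

By compactness, it is finite for every $\delta>0$.

A *cut rule* receives a point of $D$ and returns a minorant, called a cut. A *run at tolerance $\epsilon$* is a sequence of points $x^1,x^2,\dots$, with the returned cuts $\ell_1,\ell_2,\dots$, such that

$$s_{\ell_i}(x^j)>\epsilon\quad\text{for all } i<j. \tag{2}$$

Thus a cut is requested only where the current approximation errs by more than $\epsilon$. The points are otherwise arbitrary. They may come from master problems, from the nodes of a search tree, or from an adversary.

There is a simple way to bound $N(\delta)$ from below. Call $a,b\in D$ *$\delta$-separated* if the chord of $f$ between them passes more than $\delta$ above the graph at some point. Let $H(\delta)$ be the largest number of pairwise $\delta$-separated points.

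**Lemma 1.** *Two points are $\delta$-separated if and only if no minorant is $\delta$-tight at both. Consequently, $H(\delta)\le N(\delta)$.*

*Proof.* Let $c$ be the chord, viewed as an affine function on the segment $[a,b]$. If $p$ is $\delta$-tight at both ends, then $c-\delta\le p\le f$ on the segment. Conversely, suppose that $c-\delta\le f$ on the segment. Since $f$ has a finite convex extension, the separation theorem gives a minorant $p$ with $p\ge c-\delta$ on the segment. This $p$ is $\delta$-tight at both ends. The last assertion follows because each piece of a $\delta$-approximation serves at most one of the separated points. □

### 2.2. Weak approximations from known rules

The sandwich algorithm starts from the tangents at the two ends of an interval and repeatedly subdivides an interval between consecutive points of tangency. The projective error rule draws the new tangent at the point of the graph nearest to the intersection of the two neighboring tangents. The *projective error* is the largest Euclidean distance from a point on the graph of the outer-approximation to the graph of the function.

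**Proposition 1.** *Let $\lambda\ge2$, $\alpha=e^{-\lambda}$, $M=\lambda^3$, and*

$$\phi(x)=\max\{-\alpha\ln x,\ M\alpha(x-1)\},\qquad x\in[\alpha,2].$$

*Two supporting lines approximate $\phi$ with vertical, and hence projective, error at most $\alpha\lambda$. After the projective error rule has added $k\le\lambda/\ln(4M)-1$ tangents, its projective error is still at least $\alpha\lambda^3/2$.*

*Proof.* The lines $y=0$ and $y=M\alpha(x-1)$ prove the first assertion.

Let $a$ be the largest abscissa of tangency, other than $2$, after $k$ steps. We show by induction that $a\le\alpha(4M)^k$, which is clear for $k=0$. The assumption on $k$ says that $\alpha(4M)^{k+1}\le1$, so $a<1$. The tangents at $a$ and $2$ meet at a point $O$ whose abscissa $\xi$ satisfies

$$\xi\,(M+1/a)=M+1+\ln(1/a)\le 2M.$$

Hence $\xi\le2Ma\le1/2$, and the ordinate of $O$ is at most $-M\alpha/2$. Since $\phi\ge0$, the projective error is at least $M\alpha/2$.

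The vertical distance from $O$ to the graph is at most $\alpha\lambda+M\alpha\le2Ma$. The point of the graph nearest to $O$ therefore has abscissa at most $\xi+2Ma\le4Ma$. Subdividing any other interval leaves $a$ unchanged, which completes the induction. □

The rule can thus need a number of tangents of order $\ln(1/\epsilon)/\ln\ln(1/\epsilon)$ where two suffice. This answers the question in [20, Remark 4].

*Remark 1.* With many variables, the loss can be exponential. Let $n\ge2$ and $f(x)=\|x\|_\gamma$ on $[-1,1]^n$, with $\gamma$ finite and so large that $n^{1/\gamma}\le1+\delta$. The minorants $\pm x_i$ give $N(\delta)\le2n$.

The tangent at a vertex $\sigma$ is $n^{1/\gamma-1}\langle\sigma,x\rangle$. By symmetry, projecting $(\sigma,0)$ onto the epigraph gives the same cut. Its gap exceeds $1/2$ at every vertex $\sigma'$ with $\langle\sigma,\sigma'\rangle\le n/2$. By Hoeffding's inequality, this includes all but a fraction $e^{-n/8}$ of the vertices. Both rules therefore have runs of length at least $e^{n/8}$ at tolerance $1/2$.

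## 3. An instance-optimal rule

**Theorem 1.** *Under the assumptions of Section 2.1, let $0<\epsilon\le B$ and put*

$$\kappa=\frac{RB}{r\epsilon},\qquad \Lambda=\ln(40\kappa),\qquad \delta=\frac{\epsilon}{1728\,m^3\Lambda}.$$

*Algorithm Anchor below is a deterministic cut rule with the following properties.*

1. *On every input $x^*\in D$, it makes $O(n^7\Lambda^2)$ oracle calls and runs in time polynomial in $n$ and $\Lambda$. It returns a tangent that is $\epsilon/3$-tight at $x^*$, together with a point $z\in D$.*
2. *In every run at tolerance $\epsilon$, the returned points $z$ are pairwise $\delta$-separated. In particular, the run has at most $N(\delta)$ cuts.*
3. *Every such run also has at most $(1+4\sqrt\kappa)^n$ cuts.*

By the second property, each run certifies its own quality. The third shows that the rule retains the usual worst-case order $\epsilon^{-n/2}$, which for $n=1$ is quadratic convergence. The rule needs no record of earlier cuts.

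### 3.1. Anchors

A facet is determined by any point in its relative interior, because only one minorant is tight there. We use a quantitative version of this property. Fix $\delta,h>0$. A point $z\in D$ is an *anchor* of a minorant $\ell$ if every minorant $p$ that is $\delta$-tight at $z$ satisfies

$$|p-\ell|\le\tfrac12 s_\ell+\tfrac34h\quad\text{on } D. \tag{3}$$

The two functions must be close where $\ell$ is nearly tight, but may differ widely elsewhere.

**Lemma 2.** *Let points $x^i$ and minorants $\ell_i$ satisfy (2). Suppose that each $\ell_i$ has an anchor $z_i$ and that*

$$s_{\ell_i}(x^i)\le\epsilon/3-h. \tag{4}$$

*Then the anchors are pairwise $\delta$-separated.*

*Proof.* Otherwise, by Lemma 1, some minorant $p$ is $\delta$-tight at $z_i$ and $z_j$ with $i<j$. Applying (3) to $\ell_i$ and to $\ell_j$ gives

$$s_{\ell_i}\le2s_p+\tfrac32h,\qquad s_p\le\tfrac32s_{\ell_j}+\tfrac34h.$$

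Hence $s_{\ell_i}(x^j)\le3s_{\ell_j}(x^j)+3h\le\epsilon$, contrary to (2). □

It remains to find an anchored cut that is nearly tight at a prescribed point $x^*$.

### 3.2. Finding an anchored cut

Set

$$h=\frac{\epsilon}{6\Lambda},\qquad \eta=\frac hm,\qquad \tau=\frac1{12m},$$

so that $\delta=\tau^2\eta/2$.

The algorithm maintains a tangent $\ell$ and a simplex $S=(v_0,\dots,v_n)$ in $D$. Let $\det S$ be the determinant with columns $(1,v_j)$, and let $b_0,\dots,b_n$ be the barycentric coordinates of $S$. We perform a local search on the potential

$$\Phi(\ell,S)=\ln|\det S|-\sum_{j=0}^n\ln\big(s_\ell(v_j)+h\big)-\frac{s_\ell(x^*)}{\eta}.$$

The potential rewards a cut that is nearly tight on a large simplex and charges for its gap at $x^*$.

**Algorithm Anchor** $(x^*)$

**Step 0.** Set $\ell=t_{x^*}$ and $S=(o,\,o+re_1,\dots,o+re_n)$.

**Step 1. Enlarge the simplex.** For each $j$ and each sign, use the ellipsoid method to find a point $x\in D$ that minimizes the convex function

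$$\psi(x)=2\big(s_\ell(x)+h\big)\pm\big(s_\ell(v_j)+h\big)\,b_j(x)$$

to within an additive error $h$. If $\psi(x)\le0$, replace $v_j$ by $x$ and restart Step 1.

**Step 2. Compute the center.** Set

$$w_j=\frac1{s_\ell(v_j)+h},\qquad W=\frac1\eta+\sum_jw_j,\qquad z=\frac1W\Big(\frac{x^*}{\eta}+\sum_jw_jv_j\Big).$$

**Step 3. Tilt the cut.** For each $j$ and each $\theta\in\{-\tau,\tau\}$, obtain the tangent $t$ at

$$z_{j\theta}=\frac{Wz+\theta w_jv_j}{W+\theta w_j}.$$

If $\Phi(t,S)>\Phi(\ell,S)+\tau^2$, replace $\ell$ by $t$ and go to Step 1.

**Step 4.** Return $\ell$ and $z$.

The points $z$ and $z_{j\theta}$ are convex combinations of $x^*,v_0,\dots,v_n$, so they lie in $D$.

**Lemma 3.** *The algorithm stops after $O(n^7\Lambda^2)$ oracle calls and polynomially many operations. Its output satisfies $s_\ell(x^*)\le\epsilon/3-h$.*

*Proof.* An exchange in Step 1 multiplies $|\det S|$ by $|b_j(x)|$. It therefore raises $\Phi$ by

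$$\ln\frac{|b_j(x)|\,(s_\ell(v_j)+h)}{s_\ell(x)+h}\ge\ln2.$$

Thus $S$ remains nondegenerate, and every change of $S$ or $\ell$ raises $\Phi$ by at least $\tau^2$.

Put $\Gamma=\ln(2R/r)+\ln(1+B/h)$. Since $1+B/h\le7\Lambda B/\epsilon$,

$$\Gamma+1\le\ln(14e\kappa)+\ln\Lambda\le2\Lambda.$$

By (1), the initial potential satisfies $\Phi_0\ge n\ln r-m\ln(B+h)$. Since gaps are nonnegative, we have at all times

$$\big(\Phi-\Phi_0\big)+\frac{s_\ell(x^*)}{\eta}+\ln\frac{(2R)^n}{|\det S|}\le m\Gamma. \tag{5}$$

All three terms are nonnegative, the last by Hadamard's inequality. So each is at most $m\Gamma$.

The first term shows that there are at most $m\Gamma/\tau^2=O(n^3\Lambda)$ changes. The second gives

$$s_\ell(x^*)\le h\Gamma\le h(2\Lambda-1)=\epsilon/3-h.$$

The third gives $|b_j|\le(2R)^n/|\det S|\le e^{m\Gamma}$ on $D$. Since $\ell$ is always a tangent, (1) then bounds the variation $\max_D\psi-\min_D\psi$ by $4he^{(m+1)\Gamma}$.

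The ellipsoid method minimizes a convex function of variation $\Omega$ over $D$ to within $h$ in $O\big(n^2\ln(2+R\Omega/(rh))\big)$ steps. Each step takes $O(1)$ oracle calls and $O(n^2)$ operations [3, Chapter 5]. Each of the $2m$ minimizations in Step 1 therefore takes $O(n^3\Lambda)$ calls, and the stated total follows. □

**Lemma 4.** *The returned point $z$ is an anchor of the returned cut $\ell$.*

*Proof.* Step 1 found no exchange, so each function $\psi$ is at least $-h$ on $D$. That is,

$$|b_j(x)|\big(s_\ell(v_j)+h\big)\le2s_\ell(x)+3h\qquad\text{for all } j \text{ and all } x\in D. \tag{6}$$

For any minorant $p$, put $\rho_i(p)=w_i\,(p-\ell)(v_i)$. Then

$$s_p(v_i)+h=\big(1-\rho_i(p)\big)\big(s_\ell(v_i)+h\big),$$

so $\rho_i(p)<1$, and

$$\Phi(p,S)-\Phi(\ell,S)=-\sum_i\ln\big(1-\rho_i(p)\big)+\frac{(p-\ell)(x^*)}{\eta}. \tag{7}$$

Because $p-\ell$ is affine, we also have

$$W(p-\ell)(z)=\sum_i\rho_i(p)+\frac{(p-\ell)(x^*)}{\eta}. \tag{8}$$

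We need the elementary inequality

$$-\ln(1-\rho)\ge(1+\theta)\rho-\theta^2\qquad(\rho<1,\ |\theta|\le1/2). \tag{9}$$

It follows from $\ln u\le u-1$ at $u=(1+\theta)(1-\rho)$, together with $\ln(1+\theta)\ge\theta-\theta^2$.

Now let $p$ be $\delta$-tight at $z$. Fix $j$ and $\theta=\pm\tau$, and let $t$ be the tangent obtained at $z_{j\theta}$. Apply (7) and (8) to $t$. Use (9) with $\theta$ for the index $j$, and with $0$ for the other indices. Since Step 3 rejected $t$,

$$
\begin{aligned}
2\tau^2&\ge\Phi(t,S)-\Phi(\ell,S)+\tau^2\\
&\ge W(t-\ell)(z)+\theta\rho_j(t)\\
&=(W+\theta w_j)\,(t-\ell)(z_{j\theta})\\
&\ge(W+\theta w_j)\,(p-\ell)(z_{j\theta})\\
&=W(p-\ell)(z)+\theta\rho_j(p).
\end{aligned}
$$

The last inequality holds because $t(z_{j\theta})=f(z_{j\theta})\ge p(z_{j\theta})$.

We have $p(z)\ge f(z)-\delta\ge\ell(z)-\delta$ and $W\le1/\eta+m/h=2/\eta$. Hence $W(p-\ell)(z)\ge-\tau^2$, and so $\theta\rho_j(p)\le3\tau^2$. This holds for both signs of $\theta$, so

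$$|\rho_j(p)|\le3\tau=\frac1{4m}\qquad\text{for all } j.$$

Finally, for $x\in D$, inequality (6) gives

$$|(p-\ell)(x)|=\Big|\sum_jb_j(x)\big(s_\ell(v_j)+h\big)\rho_j(p)\Big|\le\frac{2s_\ell(x)+3h}{4}.$$

This is (3). □

*Proof of Theorem 1.* The first property is Lemma 3. By Lemmas 3 and 4, every run satisfies the hypotheses of Lemma 2. Together with Lemma 1, this proves the second property.

The third is a standard packing argument. Let $g_i$ be the gradient of $\ell_i$. For $i<j$, (2) and the first property give

$$\langle g_j-g_i,\,x^j-x^i\rangle=(\ell_j-\ell_i)(x^j)-(\ell_j-\ell_i)(x^i)>\frac{2\epsilon}3-\frac\epsilon3=\frac\epsilon3.$$

The points $x^i/R+(r/B)g_i$ lie in a ball of radius $2$. Since $\|a+b\|^2\ge4\langle a,b\rangle$, their mutual distances exceed $\kappa^{-1/2}$. Comparing volumes bounds their number by $(1+4\sqrt\kappa)^n$. □

*Remark 2.* For the function of Proposition 1, with $\epsilon=\alpha\lambda^3/4$ and $\lambda$ large, we have $\delta\ge\alpha\lambda$. The new rule therefore draws at most two tangents. In Remark 1, with $\gamma$ large, it draws at most $2n$.

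## 4. A min–max theorem

Theorem 1 implies that separated points nearly characterize the number of cuts needed. If efficiency is not required, the change of tolerance becomes linear in the dimension and independent of the shape of $D$.

**Theorem 2.** *Under assumption (1), for $0<\epsilon\le B$,*

$$H(\epsilon)\ \le\ N(\epsilon)\ \le\ H\!\left(\frac{\epsilon}{864\,m\ln(20B/\epsilon)}\right).$$

Thus, whenever $k$ cuts are necessary, there are $k$ points no two of which can share a cut at the finer tolerance. Nothing is lost in the count, and each pair can be checked by examining $f$ on a segment.

*Proof.* The first inequality is Lemma 1. For the second, reset the parameters to

$$\Lambda=\ln(20B/\epsilon),\qquad h=\frac{\epsilon}{6\Lambda},\qquad\eta=\frac hm,\qquad\delta=\frac{\eta}{144}.$$

It suffices to find, for each $x^*\in D$, an anchored minorant $\ell$ with $s_\ell(x^*)\le\epsilon/3-h$. Indeed, add such minorants as long as some point has error above $\epsilon$. By Lemma 2, this stops after at most $H(\delta)$ steps.

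*Choice of the cut.* For a minorant $\ell$, put $a_\ell(x)=(1,x)/(s_\ell(x)+h)\in\mathbb R^m$ and

$$\Psi(\ell)=\max_{v_1,\dots,v_{2m}\in D}\ \frac12\ln\det\Big(\sum_{j=1}^{2m}a_\ell(v_j)a_\ell(v_j)^T\Big)-\frac{s_\ell(x^*)}{\eta}.$$

Let $A$ be the maximum of the determinant term when $a_\ell(x)$ is replaced by $(1,x)$. Then

$$\Psi(\ell)\le A-m\ln h-s_\ell(x^*)/\eta,\qquad\Psi(t_{x^*})\ge A-m\ln(B+h).$$

Choose $\ell$ with $\Psi(\ell)\ge\max\{\Psi(t_{x^*}),\ \sup\Psi-1/72\}$. Since $1+B/h\le 7\Lambda B/\epsilon$ and $7e<20$, the two bounds give

$$s_\ell(x^*)\le h\ln(1+B/h)\le h(2\Lambda-1)=\epsilon/3-h.$$

*The maximizing points.* Let $v_1,\dots,v_{2m}$ attain $\Psi(\ell)$, and let $G$ be the corresponding matrix. Put $\sigma(x)=a_\ell(x)^TG^{-1}a_\ell(x)$ and $\sigma_j=\sigma(v_j)$. The numbers $\sigma_j$ sum to $m$, so their mean is $1/2$.

Replacing $v_i$ by $x$ multiplies $\det G$ by

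$$(1-\sigma_i)(1+\sigma(x))+\big(a_\ell(v_i)^TG^{-1}a_\ell(x)\big)^2.$$

By maximality, $(1-\sigma_i)(1+\sigma(x))\le1$ for all $i$ and all $x\in D$. First choose $i$ with $\sigma_i\le1/2$, and then choose $x=v_j$ with $\sigma_j\ge1/2$. These choices give

$$\sigma(x)\le1\ \text{ on } D,\qquad\sigma_i\ge1/3\ \text{ for all } i. \tag{10}$$

*The anchor.* Let $z$ be the weighted mean of $x^*$, with weight $1/\eta$, and of the points $v_j$, with weights $\sigma_j/(s_\ell(v_j)+h)$. The total weight $W$ is at most $2/\eta$. Let $p$ be $\delta$-tight at $z$ and put

$$\rho_j=\frac{(p-\ell)(v_j)}{s_\ell(v_j)+h}<1,$$

so that $a_p(v_j)=a_\ell(v_j)/(1-\rho_j)$.

By the Cauchy–Binet formula, replacing $\ell$ by $p$ multiplies $\det G$ by $\mathbb E\prod_{j\in J}(1-\rho_j)^{-2}$. Here $J$ is a random $m$-subset, chosen with probability proportional to the squared determinant of $(a_\ell(v_j))_{j\in J}$. The same formula gives

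$$\Pr[j\notin J]=\det\big(G-a_\ell(v_j)a_\ell(v_j)^T\big)/\det G=1-\sigma_j.$$

Write $\omega(\rho)=-\rho-\ln(1-\rho)\ge0$. Jensen's inequality yields

$$\frac1{72}\ge\Psi(p)-\Psi(\ell)\ge-\sum_j\sigma_j\ln(1-\rho_j)+\frac{(p-\ell)(x^*)}\eta=\sum_j\sigma_j\omega(\rho_j)+W(p-\ell)(z).$$

The last term is at least $-2\delta/\eta=-1/72$. By (10), therefore, $\sum_j\omega(\rho_j)\le1/12$. Now $\omega(\rho)\ge\rho^2/3$ for $|\rho|\le1/2$, and $\omega(\rho)>1/12$ otherwise. Hence $\sum_j\rho_j^2\le1/4$.

Let $c$ be the coefficient vector of $p-\ell$. Then $c^TGc=\sum_j\rho_j^2$. By the Cauchy–Schwarz inequality and (10),

$$\frac{|(p-\ell)(x)|}{s_\ell(x)+h}=|c^Ta_\ell(x)|\le\sqrt{c^TGc\ \sigma(x)}\le\frac12.$$

This implies (3), so $z$ is an anchor of $\ell$. □

## 5. Applications

### 5.1. Convex mixed-integer programs

Consider the program

$$\text{(P)}\qquad\min\{cx\mid f_i(x)\le0,\ i=1,\dots,k,\ \ x\in X\},$$

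where each $f_i$ satisfies the assumptions of Section 2.1. The compact set $X\subseteq D$ is arbitrary and may impose integrality or other nonconvex conditions.

The cutting plane method [14, 22] minimizes $cx$ over $X$ subject to the cuts $\ell(x)\le0$ found so far. If the solution has $f_i(x)>\epsilon$ for some $i$, it adds a cut for $f_i$ and repeats. Let $N_i$ denote the benchmark $N$ for $f_i$.

**Corollary 1.** *Let $\epsilon$ and $\delta$ be as in Theorem 1, and generate the cuts by Algorithm Anchor. For every $c$ and $X$, the method solves at most $1+\sum_iN_i(\delta)$ master problems. It either proves P infeasible or returns $x\in X$ with all $f_i(x)\le\epsilon$ and with $cx$ at most the optimal value of P.*

*Proof.* When a cut for $f_i$ is requested at $x$, we have $f_i(x)>\epsilon$, while $\ell(x)\le0$ for every earlier cut. The requests for $f_i$ therefore form a run, and Theorem 1 applies. Every master problem is a relaxation of P, which gives the assertion about the output. □

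The same argument bounds the total number of cuts in a branch-and-bound search that enforces a common pool of cuts, however many nodes the search visits.

*Remark 3.* Suppose that $f$ is the maximum of a long list of affine functions and that $D$ is a polytope. Let the oracle return an active member of the list. A violated point can be found, or ruled out, by one linear program per member. Theorem 1 then selects at most $N(\delta)$ members that approximate $f$ within $\epsilon$, in any dimension and without solving a nonconvex problem.

### 5.2. A sandwich algorithm in any dimension

Let $K\subset\mathbb R^n$ be a convex body lying between the balls of radii $r$ and $R$ about the origin. Let $g$ be its gauge, $g^\circ$ its support function, and $K^\circ$ its polar. We allow two kinds of exact *probes*:

- Given $x\ne0$, return $g(x)$ and $y\in K^\circ$ with $\langle x,y\rangle=g(x)$.
- Given $y\ne0$, return $g^\circ(y)$ and $x\in K$ with $\langle x,y\rangle=g^\circ(y)$.

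Each probe reveals one boundary point and one supporting halfspace.

Let $F(\delta)$ be the least number of facets of a polytope $O$ with $K\subseteq O\subseteq(1+\delta)K$. Let $V(\delta)$ be the least number of vertices of a polytope $I$ with $I\subseteq K\subseteq(1+\delta)I$. Any method that builds a sandwich $I\subseteq K\subseteq O\subseteq(1+\delta)I$ from the revealed points and halfspaces needs at least $\max\{F(\delta),V(\delta)\}$ probes, even if it knows $K$ in advance.

**Theorem 3.** *Let $0<\epsilon\le1$, $\Lambda=\ln\big(320R^2/(r^2\epsilon)\big)$, and $\delta=\epsilon/(6912\,m^3\Lambda)$. There is a deterministic algorithm that finds polytopes*

$$I\subseteq K\subseteq O\subseteq(1+\epsilon)I$$

*such that $O$ has at most $F(\delta)$ facets and $I$ has at most $V(\delta)$ vertices. It uses $O(n^7\Lambda^2)\max\{F(\delta),V(\delta)\}$ probes.*

*Proof.* We apply Theorem 1, at tolerance $\epsilon/4$, to $g$ on $K$ and to $g^\circ$ on $K^\circ$. The probes supply the required oracles, with the zero function as the tangent at the origin. In both cases, (1) holds with $B=2R/r$. Tangents to $g$ are elements of $K^\circ$, and tangents to $g^\circ$ are elements of $K$.

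If $K\subseteq O\subseteq(1+\delta)K$, then the gauge of $O$ lies between $g/(1+\delta)$ and $g$. It is thus within $\delta$ of $g$ on $K$. Hence $N(\delta)\le F(\delta)$ for $g$. By polarity, $N(\delta)\le V(\delta)$ for $g^\circ$.

Maintain lists $Y\subset K^\circ$ and $Z\subset K$, initially empty. Put $O=Y^\circ$ and $I=\operatorname{conv}(Z\cup\{0\})$. If $O\not\subseteq(1+\epsilon)I$, choose $x\in O$ and $y\in I^\circ$ with $\langle x,y\rangle>1+\epsilon$. Since $\langle x,y\rangle\le g(x)g^\circ(y)$, one of these two factors exceeds $\sqrt{1+\epsilon}$.

If $g(x)$ does, then every cut in $Y$ has, at the point $x/g(x)\in K$, a gap greater than

$$1-(1+\epsilon)^{-1/2}\ge\epsilon/4.$$

Call Algorithm Anchor there and add its cut to $Y$. Otherwise, proceed symmetrically with $y$ and add a point to $Z$.

Both lists come from runs, so $|Y|\le F(\delta)$ and $|Z|\le V(\delta)$. The process therefore stops within the stated number of probes. At termination the origin is interior to $I$, so $I=\operatorname{conv}Z$. □

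*Remark 4.* The search for the pair $(x,y)$ uses no probes. It is a containment problem for explicit polyhedra, which takes polynomial time for fixed $n$. We make no claim about its cost when $n$ grows.

### 5.3. Relation to earlier works

*Worst-case rates.* The analyses in [19, 20] and their multidimensional counterparts [13, 15] bound the number of cuts by a power of $1/\epsilon$. They do not compare it with the optimum for an arbitrary instance at a given tolerance.

*Comparison with the optimum.* Daskalakis, Diakonikolas, and Yannakakis [8] determined the competitive ratio of the chord rule in the plane. Proposition 1 is an analogue of their lower bound. Clarkson [6] approximates the least number of facets within a factor linear in the dimension and logarithmic in the optimum. His method does not change the tolerance, but it needs explicit input and time exponential in the dimension. Diakonikolas and Yannakakis [9] compute small convex Pareto sets from an oracle when the number of objectives is fixed.

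In high dimension, Blum, Har-Peled, and Raichel [5] treat explicit point sets in the unit ball. If $k$ points approximate the hull within $\delta$, they find $O(k\delta^{-2/3})$ points with error $O(\delta^{1/3})$. Those bounds are independent of the dimension. Ours depend on it, but lose nothing in the count and are nearly linear in $\delta$. We know of no earlier cut rule with such a guarantee whose cost is polynomial in both $n$ and $\ln(1/\epsilon)$.

*Cut selection.* Facet generation [7] and the reconstruction of polytopes from probes [10] rely on exact polyhedrality. Pareto-optimal cuts [16] and in-out separation [2] use a central point to improve a cut, as our Step 3 does. Here the central point is itself found by maximizing a potential, and the bound on the number of cuts comes from that choice.

*Borrowed tools.* Step 1 is the determinant exchange used for barycentric spanners [1]. The potential of Section 4 is a form of Vaidya's volumetric barrier [21], and the exchange argument leading to (10) is known from volumetric spanners [4]. Charging each output to a distinct member of an optimal solution, at a relaxed tolerance, is the pattern of $k$-center algorithms [11, 18]. Separated points play the role of the hiding sets of [12]. The next section uses a resisting oracle in the manner of [17].

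## 6. Necessity of the change of tolerance

Let $D$ be the set of $k\times k$ positive semidefinite matrices of trace one, viewed in its affine hull. Its dimension is $n=k(k+1)/2-1$, and we may take $R/r=k$.

**Theorem 4.** *Let $T,q$ be positive integers with $\theta=4\ln(2Tq)/k<1/2$. Consider any deterministic cut rule for convex functions on $D$ that satisfy (1) with $B=T$. Suppose that it makes at most $q$ oracle calls per cut; it may remember all earlier calls. Then, on some function with $N(T\theta)=1$, the rule has a run of length $T$ at tolerance $1/2$.*

*Proof.* For $\sigma\in\{-1,1\}^k$, put $y_\sigma(X)=\sigma^TX\sigma/k$. This affine function takes values in $[0,1]$ on $D$.

Let $\sigma$ be uniformly random, $v$ a unit vector, and $\zeta$ an independent standard normal variable. Then

$$\mathbb E\,e^{\langle\sigma,v\rangle^2/4}=\mathbb E\,e^{\zeta\langle\sigma,v\rangle/\sqrt2}\le\mathbb E\,e^{\zeta^2/4}=\sqrt2.$$

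By the spectral decomposition and convexity, $\mathbb E\,e^{ky_\sigma(X)/4}\le\sqrt2$ for each $X\in D$. Hence

$$\Pr[y_\sigma(X)\ge\theta]\le\sqrt2\,e^{-k\theta/4}<\frac1{Tq}. \tag{11}$$

We choose $\sigma_1,\dots,\sigma_T$ in turn and put

$$f_i=\sum_{j\le i}\max\{0,\ y_{\sigma_j}-\theta\},\qquad X^i=\sigma_i\sigma_i^T/k.$$

At $X$, the oracle for $f_i$ returns the sum of those functions $y_{\sigma_j}-\theta$, $j\le i$, that are nonnegative at $X$. It satisfies (1) with $B=T$.

Suppose that $X^1,\dots,X^{i-1}$ form a run for $f_{i-1}$. The rule has queried fewer than $Tq$ points. By (11), some $\sigma_i$ has $y_{\sigma_i}<\theta$ at all of them. The rule thus receives the same answers for $f_i$ as for $f_{i-1}$ and returns the same first $i-1$ cuts. Since $f_i\ge f_{i-1}$, these still form a run. They are minorants of $f_{i-1}$, so their gaps for $f_i$ at $X^i$ are at least

$$f_i(X^i)-f_{i-1}(X^i)=1-\theta>1/2.$$

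The run therefore extends by $X^i$, and we obtain a run of length $T$ for $f_T$.

Finally,

$$f_T-\sum_{j\le T}(y_{\sigma_j}-\theta)=\sum_{j\le T}\max\{0,\ \theta-y_{\sigma_j}\}\in[0,T\theta].$$

So a single minorant approximates $f_T$ within $T\theta$. □

Take $T=2$ and $q$ polynomial in $n$. A deterministic rule that never draws more than $N(\delta)$ cuts must then have $\epsilon/\delta=\Omega(\sqrt n/\ln n)$.

Allowing a constant factor in the count does not remove the polynomial loss. Take $T=\lfloor k^{1/3}\rfloor$ and $q=\lfloor e^{T}\rfloor$. The rule then draws $\Omega(n^{1/6})$ cuts at tolerance $1/2$, although one cut has error $O(n^{-1/6})$.

## 7. Conclusions

Anchored cuts do for a Lipschitz convex function what facets do for a polyhedral one. Given exact oracles, one can be found for any point in polynomial time. Any run of them is no longer than the smallest approximation at a tolerance finer by the factor $O(n^3\Lambda)$. The same idea gives an approximate min–max theorem and a sandwich algorithm with an instance-wise probe bound in every dimension.

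The constants have not been optimized, and we make no claim about practical performance. For efficient deterministic rules, the best exponent of $n$ in the change of tolerance lies between $1/2$ and $3$. We do not know whether the factor $\ln(1/\epsilon)$ can be removed.
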